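# The cost of equal workloads among random facilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of dividing a convex region $R\subset\mathbb R^d$ among $n$ facilities so as to minimize the largest workload $\int_{R_i}f(x)\|x-p_i\|^\alpha\,dx$. Here $f$ is a continuous demand density, and the facilities $p_i$ are sampled independently from a positive continuous density $g$. We show that the optimal workload has a phase transition at $\alpha=d$. For $\alpha\le d$, including the critical exponent, it has order $n^{-1-\alpha/d}$, so that perfect balance costs only a constant factor more than sending every customer to the nearest facility. For $\alpha>d$ it is larger by a factor of order $(\log n)^{\alpha/d}$. We next show that, if $\alpha\le1$ or if $f$ vanishes on the boundary of $R$, then the normalized workload converges in probability to a universal constant times $\max f/g^{1+\alpha/d}$. For $\alpha>d$ the constant is given by a variational problem for a field of shadow prices. For $\alpha\le d$ it is the best workload bound of an invariant fractional allocation of Lebesgue measure to a Poisson process, and we prove that such allocations with bounded workloads exist if and only if $\alpha\le d$.

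## 1 Introduction

An organization that operates many facilities usually wants them to be equally busy, and it often has to achieve this with locations that it did not choose. Suppose that $R\subset\mathbb R^d$ is a compact convex region with non-empty interior, that demand has a continuous probability density $f$ on $R$, and that serving a point $x$ from a facility $p_i$ costs $\|x-p_i\|^\alpha$, where $\alpha>0$. The most balanced division of $R$ solves

$$
\begin{aligned}
\underset{R_1,\dots,R_n}{\text{minimize}}\quad&\max_i\int_{R_i}f(x)\|x-p_i\|^\alpha\,dx\qquad s.t.\\
&R_i\cap R_j=\emptyset\quad\forall i\ne j\\
&\textstyle\bigcup_iR_i=R.
\end{aligned}\tag{1}
$$

Carlsson, Carlsson and Devulapalli [8] showed that (1) is solved by a vector of shadow prices: each point $x$ goes to the facility that minimizes $\lambda_i\|x-p_i\|^\alpha$, and all facilities then have the same workload $T_n$. In this paper we ask how much this equality costs when there are many facilities. Throughout, the $p_i$ are independent samples from a continuous probability density $g>0$ on $R$, and we write $a=\alpha/d$.

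The natural benchmark is the Voronoi partition. It minimizes the *average* workload, which is then of order $n^{-1-a}$, but it overloads isolated facilities. We show that, with high probability,

$$
T_n\asymp n^{-1-a}\bigl(1+(\alpha-d)_+\log n\bigr)^{a},
$$

uniformly for bounded $\alpha$. Thus equal workloads cost a bounded factor precisely when $\alpha\le d$, and the transition takes place in a window of width $1/\log n$. If $\alpha\le1$, or if $f$ vanishes on $\partial R$, we obtain the exact asymptotics

$$
T_n\sim n^{-1-a}\cdot\max_{x\in R}\frac{f(x)}{g(x)^{1+a}}\cdot
\begin{cases}\beta(\alpha,d)&\text{if }\alpha\le d\\ \gamma(\alpha,d)\,(\log n)^a&\text{if }\alpha>d\end{cases}
$$

in probability, with constants $\beta$ and $\gamma$ that do not depend on $R$, $f$ or $g$.

To see why the threshold is $d$, scale the facilities to unit density. The largest hole among them has volume of order $\log n$. A facility at distance $s$ can absorb about $s^{-\alpha}$ of this volume at bounded cost, so that all facilities together can absorb about $\int_1^{n^{1/d}}s^{d-1-\alpha}\,ds$. This is ample for $\alpha<d$ and insufficient for $\alpha>d$. For $\alpha=d$ it is of order $\log n$, which is just enough for *one* hole. The difficulty is that holes of all sizes compete for the same facilities.

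Section 3 resolves this competition with a recursion on dyadic cubes. Section 4 defines $\beta$ by a problem on all of $\mathbb R^d$ and proves the limit for $\alpha\le d$, and Section 5 does the same for $\gamma$ and $\alpha>d$ using a variational problem. Sections 2 and 6 discuss applications. We do not evaluate $\beta$ or $\gamma$ in closed form, and when $\alpha>1$ and there is demand on $\partial R$ we determine only the order of $T_n$.

### Related work

The structure and computation of optimal solutions to (1) are studied in [8, 9] for fixed facilities, as is the recent quantile variant of geographic partitioning in [18]. The closest probabilistic analysis that we know of is that of Bordenave and Torrisi [7], who study the min-max load of three fixed facilities serving many random customers. Balanced loads on infinite networks and on sparse random graphs are analyzed in [14] and [5], where a job has the same size wherever it is sent. We are not aware of earlier results on the growth rate of (1) with many random facilities.

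Much more is known when the *masses* of the sub-regions are balanced instead. In the unit square, the least total distance of an equal-area partition has order $\sqrt{\log n/n}$, by the theorem of Ajtai, Komlós and Tusnády [1], and the least total squared distance has mean asymptotic to $\log n/(4\pi n)$ [4]. Invariant equal-mass allocations to a Poisson process can have finite mean cost exactly when $d\ge3$ or $\alpha<d/2$; see [16] and the references therein. Our limit theorems are in the tradition of Beardwood, Halton and Hammersley [6], with a maximum over $R$ in place of an integral.

We borrow several techniques. Dyadic redistribution of demand goes back to [1]. The recursion in Lemma 2 is a relative of the Derrida–Retaux recursion [11] and of parking on trees [2], and we control it by exponential moments, as in [10]. The construction of an invariant allocation as a weak limit of tiled finite solutions follows [15, 16], and the use of an infinite problem to identify a limit is the objective method of [3].

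### Notational conventions

We let $B(x,r)$ denote a closed ball and $\omega_d$ the volume of the unit ball, and we set

$$\kappa:=\max_{x\in R}f(x)/g(x)^{1+a}.$$

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. An event holds *with high probability* (w.h.p.) if its probability tends to $1$.

## 2 Applications

We first describe three planar settings, one for each regime.

**Facility districting** If customers are served by direct trips, then the workload of a facility is the total distance travelled [9]. This is the case $\alpha=1<d$.

**Mass moments** The integral of the squared distance is a standard measure of the compactness of a district. Minimizing its sum under mass constraints gives a power diagram, whereas equalizing it gives sub-regions bounded by circular arcs [8]. This is the critical case $\alpha=2=d$.

**Wireless coverage** If reaching a user at distance $s$ requires power $s^\alpha$, then $T_n$ is the least power rating with which $n$ identical base stations can serve the region. Path-loss exponents above the free-space value give $\alpha>2=d$.

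## 3 The order of the optimal workload

In this section we determine $T_n$ up to constant factors. We begin with four elementary facts that are used throughout the paper.

First, we may assign demand *fractionally*, using functions $I_i(x)\ge0$ with $\sum_iI_i(x)=1$. Indeed, given finitely many finite atomless measures $\mu_j$, there is a measurable partition with $\mu_j(R_i)=\int I_i\,d\mu_j$ for all $i$ and $j$ [12]. Hence the optimal value of (1) is monotone, homogeneous and subadditive in $f$. It cannot increase when facilities are added. If lengths are multiplied by $s$ and the values of $f$ are kept, then workloads are multiplied by $s^{d+\alpha}$.

Second, summing over the sub-regions gives weak duality: for $\lambda_i\ge0$,

$$
\sigma(x)\le\lambda_i\|x-p_i\|^\alpha\quad\forall i,x\qquad\Longrightarrow\qquad\int_Rf\sigma\le T_n\sum_i\lambda_i.\tag{2}
$$

Third, by taking Poisson numbers of samples, we can w.h.p. sandwich $\{p_1,\dots,p_n\}$ between Poisson processes of intensities $(1\pm\epsilon)ng$. The smaller process may be thinned further, and the larger one augmented.

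Finally, for each $c_0>0$, the Chernoff bound applied to the cells of a grid shows that w.h.p.

$$
\#\{i:p_i\in B(x,s)\}\le Cns^d\qquad\forall x,\ \forall s\ge c_0(\log n/n)^{1/d}.\tag{3}
$$

**Theorem 1.** *For every $A>0$ there are constants $c,C>0$, depending on $R,f,g$ and $A$, such that w.h.p.*

$$
c\le\frac{n^{1+a}\,T_n}{\bigl(1+(\alpha-d)_+\log n\bigr)^a}\le C
$$

*for all $\alpha\in(0,A]$ simultaneously.*

The upper bound rests on a discrete version of the critical case. Let $m=2^d$, and divide a cube dyadically into $m^K$ *cells*. A dyadic sub-cube consisting of $m^k$ cells has *level* $k$, and its *children* are its $m$ sub-cubes of level $k-1$.

**Lemma 2.** *Let $0<q\le(5m^2)^{-4}$. Suppose that the cells are independently bad, with a common probability that is at most $q$, and are otherwise good. Each bad cell holds one unit of divisible demand, and each good cell holds a budget of $2m$. A good cell can serve demand in its own level-$k$ cube at a cost of $m^k$ per unit. Then all demand can be served with probability at least $1-q^{K/4}$.*

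*Proof.* We work upwards from the cells, serving as much as possible inside each cube. Let $D_v$ and $S_v$ be the demand and the budget that remain in a cube $v$. If $v$ has level $k$ and children $w$, then

$$
D_v=\Bigl(\sum_wD_w-m^{-k}\sum_wS_w\Bigr)_+,\qquad S_v=\Bigl(\sum_wS_w-m^k\sum_wD_w\Bigr)_+.
$$

Call a level-$k$ cube *rich* if its remaining budget is at least $m^{k+1}$, which is half of the largest possible amount. A rich cube has no remaining demand, and it cancels at least one unit of demand in its parent. Therefore

$$
D_v\le\Bigl(\sum_wX_w\Bigr)_+,\qquad\text{where }X_w:=D_w-\mathbf 1\{w\text{ is rich}\}.
$$

Set $\delta=\sqrt q$ and $u_k=\mathbb E[\delta^{-D_v};\,D_v>0]$ for $v$ of level $k$. Then $\Pr(D_v>0)\le u_k$ and $u_0\le\delta$. Since $5m^2\delta\le q^{1/4}\le1/2$, it suffices to prove that $u_k\le\delta(5m^2\delta)^k$.

Suppose that this holds up to level $k$, and let $w$ have level $k$. Call a cell of $w$ *intact* if it is good and none of its ancestors of levels $1,\dots,k$ has a child with remaining demand. An intact cell contributes its whole budget to $S_w$. A given cell fails to be intact with probability at most

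$$\max\Bigl\{q,\ m\sum_{j<k}u_j\Bigr\}\le2m\delta.$$

By Markov's inequality, $w$ fails to be rich with probability at most $4m\delta$. According as $w$ has remaining demand, is rich, or is neither, we obtain

$$
\mathbb E\,\delta^{-X_w}\le u_k+\delta+4m\delta\le5m\delta\le1.
$$

If a cube of level $k+1$ has remaining demand, then so does one of its children. The children are independent, so

$$u_{k+1}\le m\,u_k\,(5m\delta)^{m-1}\le5m^2\delta\,u_k.\qquad\square$$

*Proof of Theorem 1.* We first prove the upper bound. A convex body is a bi-Lipschitz image of a cube. At the expense of constant factors, we may therefore assume that $R=[0,1]^d$, that $f\equiv1$, and that the facilities form a Poisson process of constant intensity $\nu=cn\le n$.

Let $K_n=\lfloor\frac12\log_mn\rfloor$ and let $h_0$ be a large constant. For each $K\in\{1,\dots,K_n\}$, divide $R$ into dyadic cells of volume $V$, chosen so that $h:=\nu V$ satisfies

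$$h_0\frac{\log n}K\le h<mh_0\frac{\log n}K.$$

For large $n$ we have $m^KV\le1$, so $R$ is tiled by at most $n$ cubes of level $K$. Call a cell bad if it contains fewer than $h/2$ facilities, which has probability at most $q:=e^{-h/8}$. If $h_0$ is large enough, then $q\le(5m^2)^{-4}$ and $q^{K/4}\le n^{-2}$. Thus w.h.p. the conclusion of Lemma 2 holds for every $K$ and every cube of level $K$.

Let each good cell serve its own demand, together with the demand that Lemma 2 assigns to it, and divide all of this equally among its facilities. Put $\eta=(a-1)_+$. Serving a volume $V$ within a cube of level $k\le K$ costs at most

$$d^{\alpha/2}V(m^kV)^a\le d^{\alpha/2}V^{1+a}m^{K\eta}\cdot m^k.$$

It follows that

$$
T_n\le\frac2h(2m+1)\,d^{\alpha/2}V^{1+a}m^{K\eta}\le Cn^{-1-a}h^am^{K\eta}.\tag{4}
$$

Take $K=\min\{K_n,\lceil1/\eta\rceil\}$, with $K=K_n$ if $\eta=0$. Then $K\eta\le1+\eta$ and $h\le C(1+\eta\log n)$, which gives the upper bound.

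For the lower bound, note that at least half of the demand lies at distance $cn^{-1/d}$ or more from every facility, so that $T_n\ge cn^{-1-a}$. Now let $\alpha>d$ and $r=c_0(\log n/n)^{1/d}$. There are $cn/\log n$ disjoint balls of radius $2r$ on which $f\ge c$. If $c_0$ is small, they are independently free of points of the larger Poisson process, each with probability at least $n^{-1/2}$. So w.h.p. one of them, say $B(z,2r)$, contains no facility.

Apply (2) with $\sigma=\mathbf 1_{B(z,r)}$ and $\lambda_i=(\|p_i-z\|/2)^{-\alpha}$. Summing over dyadic annuli by means of (3) gives

$$
cr^d\le CT_n\,nr^{d-\alpha}\sum_{k\ge0}2^{-k(\alpha-d)}.\tag{5}
$$

Hence $n^{1+a}T_n\ge c(\alpha-d)(\log n)^a\ge c\bigl((\alpha-d)\log n\bigr)^a$. The two lower bounds together prove the theorem. $\square$

*Remark 3.* At $\alpha=d$, balance requires some very long trips. Suppose that almost all of $B(z,r)$ were served from within distance $n^\theta r$. Then only $O(1+\theta\log n)$ terms would be needed in (5), so that $T_n\ge c/(\theta n^2)$ for large $n$. For a small fixed $\theta>0$ this contradicts Theorem 1. W.h.p. every point of $R$ is within $Cr$ of a facility, and customers minimize $\lambda_i\|x-p_i\|^d$. The optimal shadow prices therefore satisfy $\max_i\lambda_i\ge cn^{\theta d}\min_i\lambda_i$ w.h.p.

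## 4 The limit for $\alpha\le d$

In this section we define the constant $\beta$ and then show that it governs problem (1).

### 4.1 Invariant allocations

Let $\Pi$ be a Poisson process of unit intensity in $\mathbb R^d$. An *invariant allocation* is a measurable rule that specifies the share $I(p,x)=I(\Pi;p,x)\in[0,1]$ of the demand at $x$ that is served by $p\in\Pi$. We require that

$$I(\Pi+z;\,p+z,\,x+z)=I(\Pi;p,x)\qquad\forall z\in\mathbb R^d,$$

and that $\sum_pI(p,0)=1$ almost surely. The workload of $p$ is $\int\|x-p\|^\alpha I(p,x)\,dx$. Define

$$
\beta(\alpha,d):=\inf\{t:\text{some invariant allocation has all workloads at most }t\text{ almost surely}\}.
$$

Given an allocation, choose $p\in\Pi$ with probability $I(p,0)$, and let $\rho=\|p\|$ be the length of a typical trip. If the workloads are at most $t$, then the Mecke formula (see Section A) gives

$$
\mathbb E\rho^\alpha\le t.\tag{6}
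$$

The corresponding quantity for the Voronoi partition is $\beta_0:=\mathbb E\operatorname{dist}(0,\Pi)^\alpha=\Gamma(1+a)\,\omega_d^{-a}$.

**Theorem 4.** *The constant $\beta(\alpha,d)$ is finite if and only if $\alpha\le d$. We always have $\beta>\beta_0$, and if $\alpha=d$ then $\beta\ge2\beta_0=2/\omega_d$.*

Let $U_t(L)$ be the infimum of the volume left unserved when the points of $\Pi\cap[0,L]^d$ fractionally serve Lebesgue measure on $[0,L]^d$ with workloads at most $t$. We need the following compactness statement, which is proved in Section A of the supplement.

**Lemma 5.** *If $t>0$ and $\liminf_{L\to\infty}L^{-d}\,\mathbb EU_t(L)=0$, then $\beta\le t$. If $\beta$ is finite, then the infimum that defines it is attained.*

*Proof of Theorem 4.* For $\alpha\le d$, use the construction leading to (4) with cells of a fixed large volume $h$. It shows that, for a fixed $t$ and $L^d=hm^K$, we have $U_t(L)=0$ with probability at least $1-q^{K/4}$. Hence $\beta<\infty$ by Lemma 5.

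Since $\rho\ge\operatorname{dist}(0,\Pi)$, inequality (6) gives $\beta\ge\beta_0$. If equality held, then an optimal allocation would be the Voronoi partition. This is impossible, because Voronoi cells contain arbitrarily large balls about their centers.

Now let $\alpha\ge d$ and consider an allocation with workloads at most $t<\infty$. Fix $\epsilon\in(0,1)$ and $M>0$. For large $r$, put $V=\omega_dr^d$ and $L=re^{V/d}$. Let $\mathbb E'$ denote expectation given that $\Pi\cap B(0,r)=\emptyset$, an event of probability $e^{-V}$. By (6), the share of any fixed point that is served from farther than $L$ has conditional mean at most $e^VtL^{-\alpha}\le tr^{-d}$.

Set $D(x)=\min\{M,\operatorname{dist}(x,\Pi)\}$, and define

$$
\lambda(p)=\bigl(\|p\|-(1-\epsilon)r\bigr)^{-\alpha},\qquad
\sigma(x)=\begin{cases}1&\text{if }\|x\|\le(1-\epsilon)r\\ D(x)^\alpha(\|x\|+M)^{-\alpha}&\text{if }2r\le\|x\|\le L\\0&\text{otherwise.}\end{cases}
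$$

Then $\sigma(x)\le\lambda(p)\|x-p\|^\alpha$ for all $p\in\Pi$. In the second case, this holds because $s=\|x-p\|$ satisfies $s\ge D(x)$ and $\|p\|\le\|x\|+s$, and $s/(\|x\|+s)$ increases with $s$.

Replacing $D(x)$ by $M$ gives a deterministic upper bound for $\sigma$ whose integral is $O(V)$. Integrating against the allocation, and treating trips longer than $L$ separately, we find that

$$
\mathbb E'\!\int\sigma\le t\int_{r\le\|p\|\le2L}\lambda(p)\,dp+O(1)\qquad\text{as }r\to\infty.\tag{7}
$$

If $\alpha>d$, then the right side is bounded while the left side is at least $(1-\epsilon)^dV$, a contradiction. If $\alpha=d$, we use the fact that the conditioning does not affect $D(x)$ for $\|x\|\ge2r>2M$. Then (7) reads

$$
(1-\epsilon)^dV+\omega_dV\,\mathbb E[D(0)^d]\le t\,\omega_dV+O(1).
$$

Letting $r\to\infty$, and then $\epsilon\to0$ and $M\to\infty$, gives $t\omega_d\ge2$. $\square$

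### 4.2 Convergence

**Theorem 6.** *Suppose that $\alpha\le d$, and that either $\alpha\le1$ or $f=0$ on $\partial R$. Then*

$$n^{1+a}\,T_n\to\beta(\alpha,d)\,\kappa\qquad\text{in probability.}$$

*Proof of the lower bound.* Let $0<t<\beta$, and let $Q\subset R$ be a closed cube on which $f\ge f_0>0$ and $g<g_0$. The ratio $f_0/g_0^{1+a}$ can be made arbitrarily close to $\kappa$, so it suffices to show that $n^{1+a}T_n>tf_0/g_0^{1+a}$ w.h.p.

Multiply lengths by $(ng_0)^{1/d}$. Then $Q$ becomes $[0,L]^d$ with $L^d\asymp n$, and w.h.p. the facilities in $Q$ belong to $\Pi$. If the desired inequality fails, then the $n$ facilities can serve Lebesgue measure on $Q$ with workloads at most $t$. Those outside $Q$ serve a volume of at most $2dL^{d-1/2}$ within distance $\sqrt L$ of $\partial Q$, and at most $ntL^{-\alpha/2}$ in the rest of $Q$. Hence

$$U_t(L)\le2dL^{d-1/2}+ntL^{-\alpha/2}=o(L^d).$$

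On the other hand, Lemma 5 gives $\mathbb EU_t(L)\ge cL^d$ for large $L$. One facility can serve a volume of at most $\omega_d+t$, so adding a point changes $U_t(L)$ by at most this amount. The Poincaré inequality

$$\operatorname{Var}U(\Pi)\le\int\mathbb E\bigl(U(\Pi\cup\{p\})-U(\Pi)\bigr)^2dp$$

for square-integrable Poisson functionals [17] gives $\operatorname{Var}U_t(L)=O(L^d)$. By Chebyshev's inequality, the probability of failure tends to zero.

*Proof of the upper bound.* We patch together rescaled copies of an optimal invariant allocation, and then repair the demand that is left over.

Fix $\epsilon>0$, and choose $\eta_0$ so that $g$ varies by a factor of at most $1+\epsilon$ on sets of diameter $3\eta_0$. Let $\{\chi_j\}$ be a finite continuous partition of unity on $R$ whose supports have diameter at most $\eta_0$. Let $V_j$ be the closed $\eta_0$-neighborhood in $R$ of the support of $\chi_j$, and put $g_j=\min_{V_j}g/(1+\epsilon)$. Since $a\le1$, we have $f\le(1+\epsilon)^4\kappa g_j^{1+a}$ on $V_j$. By uniform continuity, there is an $\eta\in(0,\eta_0]$ such that

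$$\sum_j\ \max_{x\in R\cap B(p,\eta)}\chi_j(x)\le1+\epsilon\qquad\forall p\in R.$$

For each $j$, thinning inside $V_j$ and adding independent points outside it produces a Poisson process $\Pi_j$ of intensity $ng_j$ on $\mathbb R^d$, such that $\Pi_j\cap V_j$ consists of facilities w.h.p. We do not need these processes to be independent. Let $I_j$ be an optimal invariant allocation rescaled to $\Pi_j$, so that its workloads are at most $\beta(ng_j)^{-1-a}$. Set $I_j(p,\cdot)=0$ for $p\notin\Pi_j$, and give facility $p$ the share

$$\mathbf 1\{\|x-p\|\le\eta\}\sum_j\chi_j(x)I_j(p,x)$$

of the demand at $x$. Every workload is then at most $(1+\epsilon)^5\beta\kappa\,n^{-1-a}$.

Let $\Delta(x)=\operatorname{dist}(x,\partial R)$. On the event that the couplings succeed, the unserved share of $x$ is at most

$$\ell(x):=\sum_j\chi_j(x)\sum_{p\in\Pi_j}I_j(p,x)\,\mathbf 1\bigl\{\|x-p\|>\min\{\eta,\Delta(x)\}\bigr\}.$$

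With a constant $c$ that depends on $\epsilon$, we have

$$
\mathbb E\,\ell(x)\le\Pr\bigl(\rho>cn^{1/d}\Delta(x)\bigr).\tag{8}
$$

Dividing a mass $\mu$ equally among all facilities adds at most $C\mu/n$ to each workload. An unserved mass with mean $o(n^{-a})$ is therefore negligible. We will also use the estimate

$$
\operatorname{Vol}\{x\in R\cap B(p,s):\Delta(x)\le w\}\le Cws^{d-1}.\tag{9}
$$

It holds because these points lie within $w$ of the boundary of the convex set $R\cap B(p,s)$, whose surface area is at most that of the ball. There are three cases.

*Case 1: $f=0$ on $\partial R$.* Write $f=\min\{f,\epsilon\}+(f-\epsilon)_+$. By Theorem 1 for the uniform density, the first term can be served with workloads $C\epsilon n^{-1-a}$, where $C$ does not depend on $\epsilon$. We apply the construction above to the second term, on whose support $\Delta$ is bounded below. By (8) and (6), the unserved mass has mean at most $\Pr(\rho>cn^{1/d})=o(n^{-a})$.

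*Case 2: $\alpha<1$.* By (8) and (9), the unserved mass has mean at most $C\,\mathbb E\min\{1,\rho n^{-1/d}\}$. The variable $n^a\min\{1,\rho n^{-1/d}\}$ is at most $\rho^\alpha$ and tends to zero. By dominated convergence, the mean is $o(n^{-a})$.

*Case 3: $\alpha=1$.* Here $a=1/d$. Consider the boundary layer $\Lambda=\{x\in R:\Delta(x)\le bn^{-a}\}$. By (8) and (9), the unserved mass outside $\Lambda$ has mean at most $Cn^{-a}\,\mathbb E[\rho;\,\rho>cb]$. Fix $b$ so large that, with probability at least $1-\epsilon$, this mass adds at most $\epsilon n^{-1-a}$ to each workload.

It remains to serve $\Lambda$. For a small $\delta>0$, divide each $x\in\Lambda$ among the facilities in proportion to

$$\psi(x,p)=\frac{\Delta(p)}{(\|x-p\|+\delta)^{d+1}}.$$

By concavity of $\Delta$, we have $\Delta(p)\ge c\|x-p\|$ on the convex hull of $x$ and a fixed ball in the interior of $R$. This hull contains a cone with apex $x$ and with fixed aperture and height. Hence $\int_R\psi(x,p)g(p)\,dp\ge c\log(1/\delta)$. Since $\psi$ is continuous on $R\times R$, the uniform law of large numbers shows that w.h.p. $\sum_i\psi(x,p_i)\ge cn\log(1/\delta)$ for all $x$.

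Once $bn^{-a}\le\delta$, every $x\in\Lambda$ satisfies $\|x-p\|+\delta\ge\Delta(p)$. The added workload of a facility $p$ is thus at most

$$
\frac C{n\log(1/\delta)}\int_\Lambda\frac{\Delta(p)\,dx}{\max\{\|x-p\|,\Delta(p)\}^d}\le\frac{Cb}{\log(1/\delta)}\,n^{-1-a},
$$

where we applied (9) with $s=2^k\Delta(p)$ and summed over $k\ge0$. The constant $C$ does not depend on $\delta$, so this is at most $\epsilon n^{-1-a}$ for small $\delta$.

In each case, letting $\epsilon\to0$ gives the upper bound. $\square$

*Remark 7.* The boundary hypothesis cannot simply be dropped. Let $\alpha=d=3$ and $f=g=1$, and let $R$ be a polytope of unit volume with an edge of dihedral angle $\theta$. There are $n^{1/3-o(1)}$ disjoint balls $B(z,2r)$ centered on the edge that meet $R$ in volume $\log n/(8n)$, and w.h.p. one of them is empty. Here $r^3\asymp\log n/(\theta n)$. In (5), both the demand and the facility counts acquire a factor of $\theta$, and only $O(\log n)$ annuli are occupied. This gives $n^2T_n\ge c/\theta$ w.h.p. with an absolute constant $c$, although $\kappa=1$.

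## 5 The limit for $\alpha>d$

In this section we show that, above the threshold, the optimal workload is determined by a single sparse spot. Call a pair of measurable functions $\sigma:\mathbb R^d\to[0,\infty)$ and $\lambda:\mathbb R^d\to[0,\infty]$ *admissible* if

$$\sigma(x)\le\lambda(p)\|x-p\|^\alpha\qquad\text{for all }x,p\text{ with }\lambda(p)<\infty.$$

Let $G$ be the supremum in the problem

$$
\begin{aligned}
\underset{\sigma(\cdot),\lambda(\cdot)}{\text{maximize}}\quad&\int_{\mathbb R^d}\sigma(x)\,dx\qquad s.t.\\
&(\sigma,\lambda)\text{ is admissible}\\
&F(\lambda):=\int_{\mathbb R^d}\bigl(1-e^{-\lambda(p)}\bigr)\,dp\le1.
\end{aligned}\tag{10}
$$

If $\sigma(x)>0$, then $\lambda(x)=\infty$ and $\lambda\ge1$ on $B(x,\sigma(x)^{1/\alpha})$. A feasible $\sigma$ is therefore bounded by a constant and is positive on a set of volume at most $1$, so that $G<\infty$. The substitution $(\sigma,\lambda)\mapsto(s^\alpha\sigma(\cdot/s),\lambda(\cdot/s))$ shows that $G$ is the best constant in the inequality

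$$
\int\sigma\le G\,F(\lambda)^{1+a}\qquad\text{for all admissible }(\sigma,\lambda).\tag{11}
$$

Taking $\sigma=\mathbf 1_B$ and $\lambda=\operatorname{dist}(\cdot,B)^{-\alpha}$ for a ball $B$ shows that $G>0$ when $\alpha>d$.

**Theorem 8.** *Suppose that $\alpha>d$ and $f=0$ on $\partial R$. Then*

$$
\frac{n^{1+a}\,T_n}{(\log n)^a}\to\gamma(\alpha,d)\,\kappa\quad\text{in probability},\qquad\text{where }\gamma(\alpha,d):=(1+a)\Bigl(1+\frac1a\Bigr)^aG.
$$

Throughout the proof, we put $N=\log n$ and multiply lengths by $(n/N)^{1/d}$, keeping the values of $f$ and $g$. The facilities then have intensity $Ng$ in a region whose volume is of order $n/N$. Writing $\tilde T$ for the rescaled optimum, we must show that $N\tilde T\to\gamma\kappa$.

*Proof of the lower bound.* Choose $Q$, $f_0$ and $g_0$ as in the proof of Theorem 6. W.h.p. the facilities in the rescaled cube belong to a Poisson process of intensity $Ng_0$. Fix $0<\tau<1+1/a$ and a small $\epsilon>0$. Choose an admissible pair with

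$$g_0F(\lambda)=\tau,\qquad\int\sigma\ge(1-\epsilon)G(\tau/g_0)^{1+a}.$$

By truncation, we may take $\sigma$ to be bounded and of bounded support.

Let $b=g_0\int\lambda e^{-\lambda}$, where the integrand is zero if $\lambda=\infty$. For $\theta>0$, concavity in $\theta$ and (11) applied to $(\theta\sigma,\theta\lambda)$ give

$$
\tau+(\theta-1)b\ge g_0F(\theta\lambda)\ge\bigl((1-\epsilon)\theta\bigr)^{1/(1+a)}\tau.
$$

Taking $\theta=1\pm\sqrt\epsilon$, we find that $b=\tau/(1+a)+O(\sqrt\epsilon)$. In particular, $\tau-b<1-2\epsilon$ if $\epsilon$ is small.

For a large fixed $M$, let $Y$ be the sum of $\lambda$ over a Poisson process of intensity $Ng_0$ in $B(0,M)$. Let $\tau_M$ and $b_M$ be the integrals that define $\tau$ and $b$, restricted to this ball. Then $b_M\le b$, and $\tau_M-b_M\le\tau-b$ because $1-e^{-\lambda}-\lambda e^{-\lambda}\ge0$.

The law of the process with intensity $Ng_0e^{-\lambda}$ has density $e^{N\tau_M-Y}$ with respect to the original law. Under the new law, $Y$ has mean $Nb_M$ and variance $O(N)$, so that $|Y-Nb_M|\le\epsilon N$ with probability at least $1/2$. Under the original law, therefore,

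$$
\Pr\bigl(Y\le(b+\epsilon)N\bigr)\ge\tfrac12e^{-N(\tau-b+\epsilon)}\ge\tfrac12n^{-1+\epsilon}.
$$

The rescaled cube contains $cn/N$ disjoint translates of $B(0,M)$, so w.h.p. the corresponding event occurs in one of them. Take its center as the origin. Give the facilities inside it the prices $\lambda(p)$, and give all other facilities the prices $C\|p\|^{-\alpha}$. For large $M$ these prices satisfy the hypothesis of (2), with $C$ depending only on $\sigma$ and $\alpha$. By (3), the outside prices sum to at most $CNM^{d-\alpha}\le\epsilon N$. Thus (2) gives

$$
N\tilde T\ge\frac{f_0}{g_0^{1+a}}\cdot\frac{(1-\epsilon)G\tau^{1+a}}{b+2\epsilon}.
$$

As $\epsilon\to0$ and then $\tau\to1+1/a$, the second factor tends to $\gamma$.

*Proof of the upper bound.* By Theorem 1 and the splitting used in Case 1 above, we may assume that $f$ is supported in the interior of $R$. Replacing $g$ by $(1-\epsilon)g$ changes $\kappa$ arbitrarily little, so we may also assume that the facilities form a Poisson process of intensity $Ng$. Fix $t>\gamma$, put $\tau=1+1/a$, and choose $\epsilon>0$ so small that

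$$\tau-3\epsilon-\frac{(1+\epsilon)\gamma}{at}>1.\tag{12}$$

We first localize the problem. Cover the support of $f$ by grid cells of side $\delta\le1$, and call a cell bad if it contains fewer than half of its expected number of facilities. Good cells can serve themselves with workloads at most $C\delta^\alpha/N$. Cells are independently bad with probability at most $n^{-c\delta^d}$. Choose an integer $k$ with $c\delta^dk\ge2$.

Let $M\ge1$ be a constant to be chosen below, and call two cells adjacent if they are within distance $2M$. There are $O(n)$ connected sets of at most $k$ cells, so w.h.p. every connected component of bad cells has fewer than $k$ cells. Distinct components have disjoint $M$-neighborhoods, and for large $n$ these lie inside the region.

Now fix any connected union $H$ of fewer than $k$ cells, without conditioning on their being bad, and let $W$ be its $M$-neighborhood. We will show that, with probability $1-o(1/n)$ uniformly in $H$, the facilities in $W$ can serve $H$ with workloads at most $t\kappa/N$. A union bound then gives $N\tilde T\le t\kappa+C\delta^\alpha$ w.h.p., which is enough.

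Let $g_0=\min_Wg$. Since $W$ has bounded diameter after rescaling, we have $f\le(1+\epsilon)\kappa g_0^{1+a}$ on $H$ for large $n$. Subdivide $H$ into cubes $Z$ of a small diameter $\zeta$, and overestimate the unit cost of serving $Z$ from $p$ by $(\operatorname{dist}(p,Z)+\zeta)^\alpha$. This gives a finite linear program. If it is infeasible, then Farkas' lemma provides a non-zero function $\sigma\ge0$, constant on each $Z$ and zero outside $H$, such that

$$
\frac{t\kappa}N\sum_{p_i\in W}\lambda_\sigma(p_i)\le\int f\sigma,\qquad\text{where }\lambda_\sigma(p):=\max_Z\frac{\sigma(Z)}{(\operatorname{dist}(p,Z)+\zeta)^\alpha}.
$$

Normalize $\sigma$ so that $\int\sigma=G(\tau/g_0)^{1+a}$. Since $G\tau^{1+a}=\gamma/a$, we obtain

$$
\sum_{p_i\in W}\lambda_\sigma(p_i)\le\frac{(1+\epsilon)\gamma}{at}\,N.\tag{13}
$$

Round the values of $\sigma$ down to multiples of a small constant $\xi$. This preserves (13), and we choose $\xi$, independently of $\zeta$, so that afterwards $\int\sigma\ge G((\tau-\epsilon)/g_0)^{1+a}$. The possible rounded functions form a deterministic family whose size is bounded independently of $n$ and $H$. We claim that, for suitable $M$ and $\zeta$, each of them satisfies

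$$
g_0\int_W\bigl(1-e^{-\lambda_\sigma}\bigr)\ge\tau-3\epsilon.\tag{14}
$$

To prove this, let $\hat\sigma(p)=\max_{Z:\,\sigma(Z)>0}\sigma(Z)/\operatorname{dist}(p,Z)^\alpha$. The pair $(\sigma,\hat\sigma)$ is admissible, so $g_0F(\hat\sigma)\ge\tau-\epsilon$ by (11). Fix $s$ with $(1-e^{-1})\omega_ds^d\min g\ge\tau$, and take $M\ge s$. If $\max\sigma\ge s^\alpha$, then $\hat\sigma\ge1$ on a ball of radius $s$ inside $W$. Otherwise $\hat\sigma\le s^\alpha\operatorname{dist}(\cdot,H)^{-\alpha}$, whose integral outside $W$ is at most $CkM^{d-\alpha}$. As $k$ does not depend on $M$, we can fix $M$ so that in both cases

$$g_0\int_W\bigl(1-e^{-\hat\sigma}\bigr)\ge\tau-2\epsilon.$$

The non-zero values of $\sigma$ are at least $\xi$, so that $\lambda_\sigma^{-1/\alpha}\le\hat\sigma^{-1/\alpha}+\zeta\xi^{-1/\alpha}$. The function $u\mapsto1-\exp(-u^{-\alpha})$ is decreasing and uniformly continuous on $[0,\infty)$, and $W$ has bounded volume. Hence (14) holds for small $\zeta$.

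By (14) and the formula for the Laplace functional of a Poisson process,

$$\mathbb E\exp\Bigl(-\sum_{p_i\in W}\lambda_\sigma(p_i)\Bigr)\le e^{-N(\tau-3\epsilon)}.$$

Markov's inequality and (12) now show that (13) has probability at most $n^{-1-c}$ for each $\sigma$ in the family. Summing over the family gives the required bound. $\square$

*Remark 9.* Problem (10) is a continuum form of the dual of (1), in which the normalization $\sum_i\lambda_i=1$ has been replaced by a constraint on how unlikely the configuration may be. The shadow price has two roles in the lower bound: it certifies that the workload is large, and it describes the configuration responsible, in which the facilities are thinned by the factor $e^{-\lambda}$. This configuration is an empty core, where the price is infinite, surrounded by a partially depleted zone.

## 6 Applications revisited

We now return to the settings of Section 2, where $d=2$. The total cost of the balanced partition is $nT_n$. For comparison, the mean total cost of the Voronoi partition is asymptotic to $\beta_0n^{-a}\int fg^{-a}$, which is the classical random quantization formula [13]. Note that $\int fg^{-a}\le\kappa$.

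**Facility districting** Theorem 6 applies with no boundary hypothesis, and gives

$$nT_n\sim\frac{\beta(1,2)}{\sqrt n}\,\max_R\frac f{g^{3/2}},\qquad\frac12<\beta(1,2)<\infty.$$

For uniform densities on the square, equal workloads are therefore cheaper than equal areas by a factor of order $\sqrt{\log n}$. Integrating $f^{2/3}\le\kappa^{2/3}g$ shows that, if $f>0$, the best facility density is proportional to $f^{2/3}$, as it is for the Voronoi partition. The balanced partition is much more sensitive to errors in $g$, since one small under-supplied neighborhood determines the workload of every facility.

**Mass moments** Theorem 1 shows that equal moments can be achieved at a total cost of order $1/n$, whereas an equal-area power diagram in the square has mean cost asymptotic to $\log n/(4\pi n)$. By Theorem 4 and the lower bound in Theorem 6, which uses no boundary hypothesis, equal moments asymptotically cost at least twice as much as the Voronoi partition. By Remark 3, some customers must be served from a distance that exceeds the typical one by a power of $n$.

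**Wireless coverage** For $\alpha>2$, the least power rating exceeds the average Voronoi requirement by a factor of order $(\log n)^{\alpha/2}$. If the demand vanishes on the boundary, Theorem 8 gives the leading constant.

# Supplement to "The cost of equal workloads among random facilities"

## A Proof of Lemma 5

We use the Mecke formula [17], which states that

$$\mathbb E\sum_{p\in\Pi}\Phi(\Pi,p)=\int\mathbb E\,\Phi(\Pi\cup\{p\},p)\,dp$$

for every measurable $\Phi\ge0$. A *partial* invariant allocation is defined as in Section 4.1, except that we require only $\sum_pI(p,0)\le1$. It is determined by the function $\phi(\Pi,x)=I(\Pi\cup\{0\};0,x)$. Conversely, every measurable $\phi$ with values in $[0,1]$ defines translation-invariant shares by

$$I(\Pi;p,x)=\phi\bigl((\Pi\setminus\{p\})-p,\ x-p\bigr).$$

By the Mecke formula, all workloads are at most $t$ almost surely if and only if $\int\|x\|^\alpha\phi(\Pi,x)\,dx\le t$ almost surely. The same formula and stationarity give, for measurable $Y,h\ge0$,

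$$
\mathbb E\Bigl[Y(\Pi)\sum_pI(p,0)\,h(\|p\|)\Bigr]=\int\mathbb E\bigl[Y\bigl((\Pi\cup\{0\})-x\bigr)\,\phi(\Pi,x)\bigr]\,h(\|x\|)\,dx.\tag{15}
$$

Taking $Y=1$ and $h(s)=s^\alpha$ shows that $\mathbb E\sum_pI(p,0)\|p\|^\alpha\le t$ whenever the workloads are at most $t$. In particular, this proves (6).

*Claim.* Suppose that $I_j$ are partial invariant allocations with workloads at most $t_j\to t<\infty$, and that $\mathbb E\sum_pI_j(p,0)\to1$. Then there is an invariant allocation with workloads at most $t$.

*Proof.* Pass to a subsequence along which $\phi_j\to\phi$ in the weak-\* topology of $L^\infty(\Pr\otimes\,dx)$, and let $I$ be the shares defined by $\phi$. For every bounded $Y\ge0$ and every $M$, we have

$$\mathbb E\Bigl[Y(\Pi)\int_{B(0,M)}\|x\|^\alpha\phi(\Pi,x)\,dx\Bigr]\le t\,\mathbb EY(\Pi).$$

The workloads of $I$ are therefore at most $t$.

For bounded $Y$ and $h=\mathbf 1_{[0,M]}$, the right side of (15) is weak-\* continuous in $\phi$. It follows that $\sum_pI(p,0)\le1$ almost surely. It also follows that

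$$
\mathbb E\sum_{\|p\|\le M}I(p,0)=\lim_j\ \mathbb E\sum_{\|p\|\le M}I_j(p,0)\ge1-tM^{-\alpha}.
$$

Letting $M\to\infty$ gives $\sum_pI(p,0)=1$ almost surely. $\square$

Applying the claim to a minimizing sequence shows that a finite $\beta$ is attained.

For the first assertion of the lemma, choose for each configuration in $[0,L]^d$ a partial assignment with workloads at most $t$ that leaves a volume of at most $U_t(L)+1$ unserved. This can be done measurably: order the points lexicographically, and take the first suitable assignment in an enumeration of the tuples of dyadic step functions with rational values.

Apply this rule in every cube of the grid $z+L\mathbb Z^d$, and average the resulting shares over $z\in[0,L)^d$. We obtain a partial invariant allocation $I_L$ with workloads at most $t$ and

$$\mathbb E\sum_pI_L(p,0)\ge1-\frac{\mathbb EU_t(L)+1}{L^d}.$$

By hypothesis, the right side tends to $1$ along a subsequence, and the claim gives $\beta\le t$. $\square$
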